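# How much randomization does a multi-leader stochastic Stackelberg–Nash–Cournot equilibrium need?

Claude

*Autonomous unpublished manuscript*

We study a market in which $M$ leaders commit to quantities before demand is known and followers then compete in the manner of Cournot. The leaders' profits need not be concave, and a pure equilibrium can fail to exist. We prove that one coin toss restores equilibrium, for any number of leaders, if one leader has constant marginal cost and the others have convex costs with marginal cost no lower. Precisely, if the expected residual price is upper semicontinuous and eventually does not exceed that constant, then there is a correlated equilibrium supported on at most two supply profiles. With two leaders, it is a Nash equilibrium in which only the cheaper leader randomizes. Under the standard assumptions of the model, $2^{M-1}$ profiles suffice for costs that are suitably ordered in slope and curvature, including ordered quadratic costs. Some restriction on costs is necessary: for every $k$ we construct a market with affine demand, smooth convex costs, two leaders and one follower in which every mixed or correlated equilibrium uses at least $k^2$ profiles. We also give a discretization method for constant marginal costs.

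*Keywords:* Stackelberg–Nash–Cournot equilibrium; Multiple leaders; Correlated equilibrium

*Mathematics Subject Classifications 2020:* 91A65; 91B54; 90C33

## 1. Introduction

Several producers of a homogeneous good, the *leaders*, must fix their supplies while demand is still uncertain. The other producers, the *followers*, observe these supplies and the realized demand, and then play a Cournot game. Each leader anticipates the followers' reaction and takes the supplies of the other leaders as given.

The deterministic model with one leader is due to Sherali *et al.* [16]. De Wolf and Smeers [6] introduced finitely many demand scenarios, and Xu [21] treated continuous distributions. Xu also found an equilibrium for two leaders with affine demand and quadratic costs, and asked whether one exists in general.

The difficulty is that the followers' reaction can destroy the concavity of a leader's profit. Sherali [15] and DeMiguel and Xu [5] obtained existence when the aggregate reaction is convex, which restores concavity; see also Julien [10]. Convexity already fails when a follower has limited capacity, and a leader's best reply can then jump [3]. For general multi-leader–follower games, Pang and Fukushima [13] gave an example with no pure equilibrium.

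Once the followers are eliminated, the leaders play a Cournot game with an irregular price function. McManus [11] and Roberts and Sonnenschein [14] showed that such a game has a pure equilibrium if the firms have *identical* convex costs. Novshek [12] showed that this fails for two firms with different constant marginal costs. The principal existence theorems for unequal costs accordingly restrict the curvature of the price function [1,7,12,19]. Mixed equilibria exist for continuous prices by Glicksberg's theorem [8], but that theorem gives no information on their supports. The support bounds for separable games [17] grow with the rank of the payoff functions, which is in general infinite here.

We therefore ask how much randomization is needed when nothing is assumed about curvature. The answer depends on the leaders' costs.

1. Suppose that one leader has constant marginal cost and that the others have convex costs with marginal cost no lower. This includes every market in which all leaders have constant marginal costs. Under a semicontinuity and a boundedness condition on the price, there is a correlated equilibrium on at most **two** profiles (Theorem 3.3). Some leaders observe one biased coin and the others supply fixed quantities. With two leaders this is a mixed Nash equilibrium.
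2. Under the assumptions of [21], if the costs are ordered in slope and curvature as in Assumption 4.1, then $2^{M-1}$ profiles suffice (Theorem 4.2). With two leaders we again obtain a Nash equilibrium on at most two profiles.
3. Under the assumptions of [21] alone, there is **no** bound, even with affine demand, two leaders and one follower (Theorem 6.1). Thus Xu's question has a negative answer, and the answer remains negative if any fixed amount of mixing or correlation is allowed.

The first two bounds do not depend on demand, on the followers or on the distribution of the shock. To our knowledge they are new even for Cournot oligopoly without followers, where they provide a counterpart of McManus' theorem for unequal firms.

Section 2 sets up the model and proves a comparison lemma. Sections 3 and 4 contain the existence theorems, Section 5 deals with computation, and Section 6 proves the lower bound.

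## 2. Mathematical description of the problem

Let $p(q,t)$ be the price when total supply is $q$ and the random shock $\epsilon$ takes the value $t\in\mathcal T$. Leader $i=1,\dots,M$, where $M\ge2$, supplies $x_i\ge0$ at cost $C_i(x_i)$. We write $X=\sum_i x_i$ and $z_+=\max\{z,0\}$.

**Followers' decision problems** Given $X$ and $t$, follower $j=1,\dots,N$ solves
$$\max_{q_j\ge0}\; q_j\,p\Big(X+q_j+\sum_{l\ne j}q_l,\,t\Big)-c_j(q_j).$$
We denote the followers' total equilibrium supply by $Q(X,t)$.

**Leaders' decision problems** The *expected residual price* and the expected profit of leader $i$ are
$$P(X)=\mathrm E\big[p(X+Q(X,\epsilon),\epsilon)\big],\qquad f_i(\mathbf x)=x_iP(X)-C_i(x_i).$$

The following are Assumptions 2.2, 2.3 and 2.5 of [21], with regularity in $t$ made explicit.

**Assumption 2.1**

(i) All cost functions are twice continuously differentiable, nondecreasing and convex.

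(ii) $\mathcal T$ is compact, $p$ is twice continuously differentiable in $q$, and $p$ and $p'_q$ are jointly continuous. Moreover $p'_q<0$ and $p'_q+qp''_{qq}\le0$.

(iii) There is $q^u>0$ such that each firm's marginal cost at any $q\ge q^u$ is at least $p(q,t)$, for all $t\in\mathcal T$.

Under this assumption the followers' equilibrium is unique, $Q(X,t)$ is nonincreasing in $X$, and $X+Q(X,t)$ is nondecreasing in $X$. See [16] and [21, Propositions 2.6 and 3.4]. Consequently,
$$P\text{ is nonincreasing and locally Lipschitz, and }P(X)\le C_1'(X)\text{ for }X\ge q^u. \tag{1}$$
Our existence theorems use the lower level only through (1), or through less.

**Definition 2.2** A probability measure $\mu$ on $\mathbb R^M_+$ with bounded support is a *correlated equilibrium* if
$$\int g(x_i)\,\big[f_i(\xi,\mathbf x_{-i})-f_i(\mathbf x)\big]\,d\mu(\mathbf x)\le0 \tag{2}$$
for every leader $i$, every feasible supply $\xi$ and every bounded Borel function $g\ge0$.

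This is Aumann's notion [2]: a leader who knows its own supply cannot gain by changing it. Mixed Nash equilibria are the correlated equilibria that are product measures, and pure equilibria are those that are point masses. When profits are continuous, it suffices to test (2) with continuous $g$ [18, Corollary 2.14].

The next lemma transfers the global optimality of one leader to any smaller leader. It will allow us to treat all leaders but one by first-order conditions. For differentiable $C_i$, let
$$R_i(x,d)=C_i(x+d)-C_i(x)-C_i'(x)d .$$

**LEMMA 2.3** *Let $C_1$ be convex and differentiable, and let $x_1$ be a best reply of leader 1 to a total rival supply $y$. Put $X=x_1+y$ and $\pi=P(X)$. Suppose that $\pi-sx_1=C_1'(x_1)$ with $s\ge0$. Then, for $0\le x\le x_1$ and $d\ge-x$,*
$$(x+d)P(X+d)-x\pi\le(\pi-sx)d+R_1(x_1,d). \tag{3}$$

*Proof* Let $\Delta=P(X+d)-\pi+sd$. Inequality (3) is equivalent to
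$$(x+d)\Delta\le sd^2+R_1(x_1,d).$$
With $x_1$ in place of $x$, this holds because $x_1$ is a best reply. The right-hand side is non-negative and $0\le x+d\le x_1+d$, so it also holds for $x$. ■

## 3. A two-profile equilibrium when the cheapest leader has constant marginal cost

In this section we replace Assumption 2.1 by the following.

**Assumption 3.1**

(i) $C_1(x)=\beta x$. For $i\ge2$, the function $C_i(x)-\beta x$ is convex and nondecreasing on $[0,\infty)$. A leader $i\ge2$ may also be confined to a capacity interval $[0,\kappa_i]$.

(ii) $P:[0,\infty)\to\mathbb R$ is upper semicontinuous, and $P(X)\le\beta$ for all sufficiently large $X$.

Part (ii) follows from (1), but it requires neither continuity nor monotonicity of $P$.

Subtracting $\beta$ from the price and from all marginal costs, we take $\beta=0$. If $P(X)\le0$ for all $X>0$, the zero profile is a pure equilibrium. We therefore suppose that
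$$\bar X=\sup\{X:P(X)>0\}>0,$$
and put $\bar y=(M-1)\bar X/M$.

### 3.1 *Best replies of the cheapest leader*

For $y\in[0,\bar y]$, the optimal profit of leader 1 is
$$v(y)=\max_{x\ge0}xP(x+y)=\sup\{(X-y)P(X):P(X)>0\}>0. \tag{4}$$
The maximum is attained by upper semicontinuity. The second expression shows that $v$ is nonincreasing and Lipschitz.

A *state* is a pair $\sigma=(y,X)$ such that $y\in[0,\bar y]$ and $X-y$ is a best reply to $y$. Let $\Sigma$ be the set of states. To each state we attach the positive numbers
$$\pi=P(X)=\frac{v(y)}{X-y},\qquad s=\frac{\pi}{X-y}=\frac{\pi^2}{v(y)}. \tag{5}$$
Where $P$ is differentiable, $s=-P'(X)$.

**LEMMA 3.2** *Under Assumption 3.1,*

(i) *$\Sigma$ is compact, and $\pi$ and $s$ are continuous on it;*

(ii) *the componentwise order is a total order on $\Sigma$, along which $\pi$ is nonincreasing;*

(iii) *if $\sigma=(y,X)$ is the first state at which a continuous function $\varphi$ is non-negative, and if $\varphi(\sigma)>0$ and $y>0$, then there is a strictly earlier state with the same $y$.*

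*Proof*

Part (i) States satisfy $y<X\le\bar X$. At a limit $(y,X)$ of states, upper semicontinuity gives $(X-y)P(X)\ge v(y)>0$, so the limit is a state. Continuity follows from (5).

Part (ii) For states with the same $y$, the claim follows from (5). Let $y<y'$. By (4),
$$(X-y)\pi\ge(X'-y)\pi',\qquad (X'-y')\pi'\ge(X-y')\pi .$$
Adding these gives $\pi\ge\pi'$. The second inequality then gives $X'\ge X$.

Part (iii) Take states with first coordinates $y_n<y$ and $y_n\to y$. They precede $\sigma$, so $\varphi$ is negative at each of them. An accumulation point $\sigma'$ has first coordinate $y$ and satisfies $\sigma'\le\sigma$ and $\varphi(\sigma')\le0$. Hence $\sigma'\ne\sigma$. ■

We now use the backward replies familiar from Cournot theory [12,19], with the slope supplied by (5). For $\pi,s>0$, let $r_i(\pi,s)$ be the unique maximizer of
$$\pi x-\tfrac12sx^2-C_i(x)$$
over the feasible supplies of leader $i$. It is continuous in $(\pi,s)$, and $0\le r_i\le r_1=\pi/s$. At a state we write $r_i(\sigma)$, so that $r_1(\sigma)=X-y$.

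Set $C_i=+\infty$ at infeasible supplies. Then
$$\pi-sr_i\in\partial C_i(r_i). \tag{6}$$
If $x$ is interior to the feasible interval and $\gamma\in\partial C_i(x)$, monotonicity of $\partial C_i$ gives
$$x<r_i\ \Rightarrow\ \pi-sx>\gamma,\qquad x>r_i\ \Rightarrow\ \pi-sx<\gamma. \tag{7}$$

### 3.2 *Existence of the equilibrium*

**THEOREM 3.3** *Under Assumption 3.1, either there is a pure equilibrium, or there is a correlated equilibrium supported on two profiles $\mathbf x^-$ and $\mathbf x^+$ with the following form. For a proper subset $I$ of the leaders which contains leader 1,*
$$x_i^-<x_i^+\quad(i\in I),\qquad x_i^-=x_i^+\quad(i\notin I).$$
*Identical leaders have identical supplies. If all marginal costs are constant and there are no capacities, $I$ consists of the leaders whose marginal cost is below a threshold.*

*Proof* Superscripts indicate the state at which a quantity is evaluated.

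*Step 1: the upper state.* Define
$$F(\sigma)=X-\sum_{i=1}^M r_i(\sigma)=y-\sum_{i\ge2}r_i(\sigma).$$
When $y=\bar y$ we have $r_i\le r_1\le\bar X/M$, so $F\ge0$. Let $\sigma^+$ be the first state at which $F\ge0$. If $F(\sigma^+)=0$, then $(r_1^+,\dots,r_M^+)$ is a pure equilibrium, by (6) and Lemma 2.3 with $R_1=0$.

Suppose from now on that $F(\sigma^+)>0$. Then $y^+>0$, and Lemma 3.2(iii) gives a state $\sigma^0$ with $y^0=y^+$ and $X^0<X^+$.

*Step 2: the lower state.* Define
$$G(\sigma)=X-X^++\sum_{i=1}^M\big(r_i^+-r_i(\sigma)\big)_+ .$$
Since $r_1=X-y$,
$$G(\sigma)\ge y-y^++\sum_{i\ge2}\big(r_i^+-r_i(\sigma)\big)_+, \tag{8}$$
with equality if $r_1(\sigma)\le r_1^+$. In particular $G(\sigma^0)\ge0$. Let $\sigma^-$ be the first state at which $G\ge0$. Then $\sigma^-\le\sigma^0$, and hence
$$X^-<X^+,\qquad F(\sigma^-)<0.$$

We claim that $r_1^-<r_1^+$. Otherwise, since $\pi^-\ge\pi^+$, for $0\le x\le r_1^+$ we would have
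$$\pi^--s^-x=\pi^-(1-x/r_1^-)\ge\pi^+(1-x/r_1^+)=\pi^+-s^+x.$$
By (7), this implies $r_i^-\ge r_i^+$ for all $i$. Then $G(\sigma^-)=X^--X^+<0$, a contradiction.

Equality therefore holds in (8) at $\sigma^-$. It gives $0\le G(\sigma^-)\le y^--F(\sigma^+)$, so $y^->0$.

*Step 3: $G(\sigma^-)=0$.* Suppose that $G(\sigma^-)>0$. By Lemma 3.2(iii), there is a strictly earlier state $\sigma'$ with $y'=y^-$. We show that
$$r_i^-\ge\min\{r_i',r_i^+\},\qquad i\ge2. \tag{9}$$
If not, choose $x$ with $r_i^-<x<\min\{r_i',r_i^+\}$, and choose $\gamma\in\partial C_i(x)$. Consider the concave function
$$\phi(\pi)=\pi-x\pi^2/v(y^-).$$
Since $v(y')=v(y^-)\ge v(y^+)$, relations (5) and (7) yield
$$\phi(\pi')>\gamma,\qquad \phi(\pi^-)<\gamma,\qquad \phi(\pi^+)\ge\pi^+-s^+x>\gamma .$$
This contradicts concavity, because $\pi'\ge\pi^-\ge\pi^+$.

By (9), $(r_i^+-r_i')_+\ge(r_i^+-r_i^-)_+$ for $i\ge2$. Now (8) gives $G(\sigma')\ge G(\sigma^-)>0$, contrary to the choice of $\sigma^-$.

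*Step 4: the coin.* Let $I=\{i:r_i^+>r_i^-\}$, which contains leader 1. The equation $G(\sigma^-)=0$ says that
$$X^--\sum_{i\in I}r_i^-=X^+-\sum_{i\in I}r_i^+=:w.$$
Since $F(\sigma^-)<0<F(\sigma^+)$,
$$\sum_{i\notin I}r_i^->w>\sum_{i\notin I}r_i^+ .$$
In particular $I$ is a proper subset. Put $(\pi^\theta,s^\theta)=(1-\theta)(\pi^-,s^-)+\theta(\pi^+,s^+)$. By continuity there is $\theta\in(0,1)$ with
$$\sum_{i\notin I}r_i(\pi^\theta,s^\theta)=w. \tag{10}$$
Define $x_i^\pm=r_i^\pm$ for $i\in I$, and $x_i^\pm=r_i(\pi^\theta,s^\theta)$ for $i\notin I$. Give $\mathbf x^+$ probability $\theta$ and $\mathbf x^-$ probability $1-\theta$.

*Step 5: verification.* The totals of the two profiles are $X^-$ and $X^+$, and leader 1 plays a best reply in each. Moreover $x_i^\pm\le x_1^\pm$ for all $i$. This is clear for $i\in I$. For $i\notin I$ we have $r_i^+\le r_i^-$, so (7) gives
$$r_i(\pi^\theta,s^\theta)\le r_i^-\le r_1^-<r_1^+.$$
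Thus Lemma 2.3 applies to every leader in both profiles.

A leader $i\in I$ knows the profile. Its gain from changing its supply by $d$ is at most
$$(\pi^\pm-s^\pm x_i^\pm)d-\big[C_i(x_i^\pm+d)-C_i(x_i^\pm)\big],$$
which is non-positive by (6). A leader $i\notin I$ learns nothing from its supply $x_i$. Averaging (3) bounds its expected gain by
$$(\pi^\theta-s^\theta x_i)d-\big[C_i(x_i+d)-C_i(x_i)\big],$$
which is also non-positive by (6).

The construction treats identical leaders alike. Finally, let $C_i(x)=\beta_ix$ without capacities. Then $i\in I$ exactly when $\beta_i<\pi^+$ and $(\pi^+-\beta_i)/(\pi^--\beta_i)>s^+/s^-$. The ratio on the left is nonincreasing in $\beta_i$, which proves the threshold property. ■

The coin is a signal with no effect on demand or costs, that is, a sunspot in the sense of Cass and Shell [4]. Only the leaders in $I$ observe it. When $I=\{1\}$, no correlation is involved.

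**COROLLARY 3.4** *Let Assumption 3.1 hold. If $M=2$, or more generally if leaders $2,\dots,M$ are identical, there is a Nash equilibrium in which leader 1 uses at most two supplies and every other leader uses one.*

*Proof* In the second alternative of Theorem 3.3 we must have $I=\{1\}$, so the equilibrium is a product measure. ■

### 3.3 *Two examples*

The first example shows that two profiles cannot be reduced to one.

**Example 3.5** Let $p(q,t)=14-q$, $C_1=0$ and $C_2(x)=4x$. Let there be one follower, with zero cost and capacity 4. Then $P(X)=\max\{10-X,\,7-X/2\}$ on $[0,14]$, and $P<0$ beyond.

A pure equilibrium must also be an equilibrium for the affine price function that is active at it. The only candidates are $(14/3,2/3)$ and $(7,0)$. At the first, leader 1 raises its profit from $196/9$ to $200/9$ by supplying $20/3$. At the second, it raises its profit from $49/2$ to $25$ by supplying $5$. Hence there is no pure equilibrium.

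A Nash equilibrium of the form in Corollary 3.4 is
$$x_1^-=2+2\sqrt2,\qquad x_1^+=4+2\sqrt2,\qquad x_2=6-4\sqrt2,\qquad\theta=\frac{4-2\sqrt2}{3}.$$

If the follower's capacity is replaced by the cost $n(q-4)_+^3$, Assumption 2.1 holds. The residual prices converge uniformly as $n\to\infty$, so there is still no pure equilibrium for large $n$.

The second example shows that, under Assumption 3.1, the coin cannot always be private to one leader.

**Example 3.6** Take four leaders with marginal costs $0,0,1,1$. For small $\eta>0$, let
$$g(u)=u+\eta(u-0.85)^4(u-0.95)^4,\qquad P(1.08+u)=1/g(u),\quad u\in[0.8,0.98].$$
Extend $P$ as a constant to the left of this interval, and put $P=-1$ to its right. We show that at least two leaders randomize in any Nash equilibrium.

A pure equilibrium would have $X=1.08+u$ with $u\in[0.8,0.98]$. Sum the one-sided first-order conditions. They show that $X-(4g-2g^2)/g'$ is non-negative if $u<0.98$, and non-positive if $u>0.8$. As $\eta\to0$, this expression tends uniformly to $2(u-0.6)(u-0.9)$. Thus $u$ is close to $0.9$, where $g''<0$. This violates the second-order condition of leader 1.

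Suppose that exactly one leader randomizes. It cannot be leader 3 or 4: the function $1/(P-1)=g/(1-g)$ is strictly convex on the interval, so their best replies to a fixed total are unique. Say it is leader 1. Two best replies correspond to an affine minorant of $g$ that touches it twice, and the only such minorant is the identity. Hence $x_1=u\in\{0.85,0.95\}$.

At both points $P$ agrees with $1/u$ to second order. The first-order condition of leader 2 gives $x_2>0$ and $\mathrm E[(x_1-x_2)/x_1^2]=0$. The second derivative of its profit is then
$$-2\,\mathrm E\Big[\frac{x_1-x_2}{x_1^3}\Big]=2\,\mathrm E\Big[\frac{(x_1-x_2)^2}{x_1^3x_2}\Big]>0,$$
a contradiction.

## 4. A complementarity approach for ordered convex costs

We now allow every leader to have increasing marginal cost.

**Assumption 4.1** The functions $C_i$ are twice continuously differentiable, and

(i) $C_1'\le C_2'\le\dots\le C_M'$;

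(ii) $0\le C_1''(u)\le C_i''(x)$ whenever $i\ge2$ and $0\le x\le u$.

For example, the assumption holds for $C_i(x)=\alpha_i+\beta_ix+\frac12\gamma_ix^2$ with $\beta_1\le\dots\le\beta_M$ and $0\le\gamma_1\le\dots\le\gamma_M$.

**THEOREM 4.2** *Let Assumption 4.1 and property (1) hold; the latter follows from Assumption 2.1. Then there is a correlated equilibrium on at most $2^{M-1}$ profiles, in which $x_M$ is constant and $x_1\ge\dots\ge x_M$ in every profile. For $M=2$ it is a Nash equilibrium.*

*Proof* Let $W_k=[0,(M-k)q^u]$, and let $\Lambda$ be a Lipschitz constant of $P$ on $[0,Mq^u+1]$. We define recursively a *$k$-tree at $w\in W_k$*, where $w$ represents the total supply of leaders $k+1,\dots,M$. Each tree has a *root supply* $x_k\in[0,q^u]$ and *data* $(\pi,s)$, which must satisfy
$$0\le x_k\ \perp\ C_k'(x_k)+sx_k-\pi\ge0. \tag{11}$$

- A 1-tree consists of a best reply $x_1$ to $w$ and a number $s\in[0,\Lambda]$. Its data are $(P(w+x_1),s)$.
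- For $k\ge2$, a $k$-tree consists of $x_k$, a probability $\theta\in[0,1]$, and two $(k-1)$-trees at $w+x_k$ whose root supplies are at least $x_k$. Its data are the average of their data with weights $1-\theta$ and $\theta$.

All these conditions are closed. Hence the pairs $(w,T)$, with $T$ a $k$-tree at $w$, form a compact set.

We prove by induction that one can select a $k$-tree $T_k(w)$ for each $w\in W_k$ so that $w+x_k(w)$ is nondecreasing.

*The case $k=1$.* By (1), the profit of leader 1 is nonincreasing beyond $q^u$. Let $x_1(w)\le q^u$ be its smallest best reply. If $x_1>0$, small deviations in the two directions show that $s=(\pi-C_1'(x_1))/x_1$ lies in $[0,\Lambda]$. If $x_1=0$, then $\pi\le C_1'(0)$, and we take $s=0$. Thus (11) holds.

Monotonicity is the classical argument of [11,14]. The function $(X-w)P(X)-C_1(X-w)$ has increasing differences in $(X,w)$. Suppose that $w<w'$ and that the smallest optimal totals satisfy $X>X'$. Both totals are feasible at both $w$ and $w'$. At $w$, the total $X$ is strictly better than $X'$, so the same is true at $w'$. This is a contradiction.

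*The inductive step.* Let $(\pi(u),s(u))$ be the data of $T_{k-1}(u)$. For $w\in W_k$ and $u\in[w,w+q^u]$, put
$$m(u,w)=\pi(u)-s(u)(u-w)-C_k'(u-w).$$
By (11), convexity and Assumption 4.1(i),
$$u-w\ge x_{k-1}(u)\ \Rightarrow\ m(u,w)\le0. \tag{12}$$
In particular $m(w+q^u,w)\le0$. Define
$$u^*(w)=\inf\{u\in[w,w+q^u]:m(u,w)\le0\},\qquad x_k(w)=u^*(w)-w.$$
Since $m$ is nondecreasing in $w$, so is $u^*$.

By compactness, there is a tree $T^+$ at $u^*$ which is a limit of trees $T_{k-1}(u_n)$ with $u_n\ge u^*$, $u_n\to u^*$ and $m(u_n,w)\le0$. Its data satisfy $\pi-sx_k-C_k'(x_k)\le0$. If $x_k=0$, use $T^+$ for both subtrees.

If $x_k>0$, take also a limit $T^-$ of trees $T_{k-1}(u_n')$ with $u_n'<u^*$ and $u_n'\to u^*$. Since $m(u_n',w)>0$, the data of $T^-$ satisfy $\pi-sx_k-C_k'(x_k)\ge0$. By (12), its root supply is at least $x_k$. By monotonicity of $u+x_{k-1}(u)$, the root supply of $T^+$ is at least that of $T^-$. Choose $\theta$ so that the averaged data satisfy $\pi-sx_k-C_k'(x_k)=0$. This completes the induction.

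*The equilibrium.* Take an $M$-tree at $0$ and descend it at random, using the probabilities at its nodes. This produces at most $2^{M-1}$ profiles, each with $x_1\ge\dots\ge x_M$. Leader 1 plays a best reply in each.

Let $k\ge2$, and condition on the node reached at level $k$, with data $(\pi,s)$. Inequality (3) holds with $x=x_k$ at every leaf below this node, using the data of that leaf. At a leaf with $x_1=0$, it holds simply because $P$ is nonincreasing. Also, Assumption 4.1(ii) gives
$$R_1(x_1,d)=d^2\int_0^1(1-\tau)C_1''(x_1+\tau d)\,d\tau\le R_k(x_k,d).$$
The conditional gain of leader $k$ from a change $d\ge-x_k$ is therefore at most $(\pi-sx_k-C_k'(x_k))d$. This is non-positive by (11). Averaging over nodes gives (2). ■

## 5. Discretization of the problem with constant marginal costs

The proof of Theorem 3.3 consists of two scans along an ordered set. It gives an algorithm that needs only approximate values of $P$ and that controls all deviations, including large ones.

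**THEOREM 5.1** *Let $C_i(x)=\beta_ix$ with $\beta_1\le\dots\le\beta_M$, and let $P$ be nonincreasing with $P(q^u)\le\beta_1$. Put $h=q^u/K$, and suppose that numbers $\hat P_l$ with $|\hat P_l-P(lh)|\le\eta$ are given for $l=0,\dots,K$. Then $O(KM+K\log K+M\log M)$ arithmetic operations and comparisons produce a distribution on at most two profiles under which no leader, given its own supply, can gain more than*
$$q^u\Big(\frac{(P(0)-\beta_1)_+}{K}+2\eta\Big).$$

*Proof* Normalize $\beta_1=0$. We may suppose that $\hat P_K\le0$. Define $\tilde P(lh)=\hat P_l$ for $l\le K$, and $\tilde P=\hat P_K$ beyond $q^u$. At all other points put $\tilde P=\min_l\hat P_l$. This function satisfies Assumption 3.1(ii). The construction of Section 3 gives an equilibrium for $\tilde P$ whose totals are grid points in $[0,q^u]$.

Consider a deviation from $x_i$ to $\xi$ in the true market. We may suppose that $\xi\le q^u$, since larger supplies are no better than zero. Round $\xi$ down to the nearest non-negative point $\xi'$ of $x_i+h\mathbb Z$, or to $\xi'=0$ if there is none. Since $P$ is nonincreasing, this loses at most $hP(0)_+$.

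Either $\xi'=0$, or the resulting totals are multiples of $h$, where $P\le\tilde P+\eta$. Thus the true profit of $\xi'$ exceeds its profit under $\tilde P$ by at most $q^u\eta$. The true profit of $x_i$ differs from its profit under $\tilde P$ by at most $q^u\eta$. This proves the error bound.

For $\tilde P$, the function $v$ is the upper envelope of at most $K$ lines and is computed in $O(K\log K)$ operations. The states with $X=lh$ form an interval in $y$, possibly empty or a single point. On this interval,
$$r_i=(lh-y)(1-\beta_i/\hat P_l)_+ .$$
Hence $F$ is increasing and affine there, while $G$ is nondecreasing and piecewise affine with at most $M$ breakpoints. Evaluation at the endpoints locates the intervals containing $\sigma^+$ and $\sigma^-$ in $O(KM)$ operations. Sorting the breakpoints locates the states themselves. Finally, (10) is the piecewise affine equation $\sum_{i\notin I}(\pi^\theta-\beta_i)_+=ws^\theta$, which is solved in the same way. ■

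Each $\hat P_l$ can be obtained by solving the followers' problem on sampled scenarios. If the scenario prices are bounded, Hoeffding's inequality shows that $O(\eta^{-2}\log K)$ scenarios suffice at any fixed confidence level, whatever the dimension of the shock.

## 6. Two-leader equilibrium with general convex costs

We now show that the conditions on costs cannot simply be dropped.

**THEOREM 6.1** *Let $k\ge2$, and let $\epsilon$ be any bounded real random variable. There is a market with two leaders, one follower and demand $p(q,t)=\alpha-q+t$ such that*

(i) *Assumption 2.1 holds and $C_1'\le C_2'$;*

(ii) *the support of every correlated equilibrium, and hence of every mixed Nash equilibrium, contains at least $k^2$ profiles and at least $k$ supplies of each leader.*

We construct a price function that confines the leaders to a $k\times k$ grid. We then perturb its values so that the game on the grid has only the uniform equilibrium.

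Fix $7=a_1<\dots<a_k=8$, and let
$$\Phi(x,y)=\frac{300}{x+2y}\Big(\frac1{x+2}+(y-1)^2\Big).$$
For a small $\delta>0$, choose $1=b_1<\dots<b_k=1+\delta$. Let $\Pi^0$ be the matrix with entries $\Phi(a_i,b_l)$.

**LEMMA 6.2** *Fix $\delta$ sufficiently small. For every matrix $\Pi$ sufficiently close to $\Pi^0$, there is a continuously differentiable function $P$ on $[8,9+\delta]$ such that $P(a_i+b_l)=\Pi_{il}$ and*

(i) *$-1<P'<-1/2$;*

(ii) *$xP(x+y)$ is strictly convex in $x\in[7,8]$ for each $y\in[1,1+\delta]$;*

(iii) *$yP(a_i+y)$ is strictly convex in $y\in[1,1+\delta]$ for each $i$.*

*Proof* Let $P_0(X)=300/(X+1)^2$. For $x\in[7,8]$, write $u=x+2\in[9,10]$. Direct calculation gives
$$\Phi(x,1)=P_0(x+1),\qquad \Phi'_y(x,1)=P_0'(x+1)=-\frac{600}{u^3}\in\Big(-1,-\frac12\Big),$$
$$\Phi''_{yy}(x,1)=300\Big(\frac8{u^4}+\frac2u\Big)>P_0''(x+1),$$
and
$$2P_0'(x+1)+xP_0''(x+1)=\frac{600(x-4)}{u^4}>0,\qquad 2\Phi'_y(x,1)+\Phi''_{yy}(x,1)>0. \tag{13}$$

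Put $\chi(a_i+y)=\Phi(a_i,y)-P_0(a_i+y)$ for $y\in[1,1+\delta]$. On these short intervals, $\chi$ and $\chi'$ are $O(\delta)$, and $\chi''>0$. Fill the gaps between them by cubic Hermite interpolation. The lengths of the gaps are bounded away from zero, so $\chi,\chi',\chi''$ are all $O(\delta)$ there.

For small $\delta$, the function $P_0+\chi$ therefore satisfies (i). By (13), the piecewise second derivatives in (ii) and (iii) are bounded below by a positive constant. Its values on the grid are $\Pi^0$.

These properties survive the addition of a smooth function with small $C^2$ norm. The $k^2$ sums $a_i+b_l$ are distinct, so such a function can produce any sufficiently small change of the grid values. ■

Let $\mathbf e=(1,\dots,1)^T$, $D_a=\operatorname{diag}(a_i)$ and $D_b=\operatorname{diag}(b_l)$. Let $J$ be the orthogonal projection onto $\mathcal H=\mathbf e^\perp$. Suppose that each leader's cost at a grid supply equals its average revenue over the rival's grid. The profit matrices are then
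$$U=D_a\Pi J,\qquad V=J\Pi D_b. \tag{14}$$
We certify uniqueness in this game by a positive combination of the incentive constraints, a standard duality device [9,20]. The multipliers are chosen first, and $\Pi$ is then obtained from a Sylvester equation.

**LEMMA 6.3** *There are matrices $\Pi$ arbitrarily close to $\Pi^0$ for which the uniform distribution is the only correlated equilibrium of the bimatrix game (14).*

*Proof* Let $\mathcal L$ be the space of $k\times k$ matrices with zero row and column sums. For a parameter
$$\lambda=(L_1,L_2,\mathbf c,\mathbf d)\in\mathcal L^2\times\mathcal H^2,$$
put $A=L_1D_a$ and $B=L_2D_b$. Consider the equations
$$A\Pi+\Pi B^T=\mathbf c\mathbf e^T+\mathbf e\mathbf d^T,\qquad \mathbf e^T\Pi\mathbf e=\mathbf e^T\Pi^0\mathbf e. \tag{15}$$
The entries on each side of the first equation sum to zero. After one redundant equation is removed, (15) is a square linear system for $\Pi$.

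This system is non-singular whenever $A$ and $B$ are diagonalizable with non-negative eigenvalues and a simple eigenvalue zero. Indeed, the kernel of $\Pi\mapsto A\Pi+\Pi B^T$ is then spanned by the matrix with entries $1/(a_ib_l)$, whose sum is positive. Where the system is non-singular, its solution $\Pi(\lambda)$ is a rational function of $\lambda$.

For a solution of (15), define
$$W=A\Pi-\mathbf c\mathbf e^T=\mathbf e\mathbf d^T-\Pi B^T .$$
The two expressions show that $\mathbf e^TW=0$ and $W\mathbf e=0$. Thus $W=WJ=JW$, which gives
$$W=L_1U=-VL_2^T. \tag{16}$$
They also give
$$AW+WB^T=(A\mathbf e)\mathbf d^T-\mathbf c(B\mathbf e)^T. \tag{17}$$

*A parameter that gives $\Pi^0$.* The function $(x+2y)\Phi(x,y)$ is the sum of a function of $x$ and a function of $y$. Hence $J(D_a\Pi^0+2\Pi^0D_b)J=0$. It follows that $\Pi^0$ solves (15) for the parameter $\lambda^0$ given by
$$L_1=J,\qquad L_2=2J,\qquad \mathbf c=A\Pi^0\mathbf e/k,\qquad \mathbf d=B(\Pi^0)^T\mathbf e/k.$$
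The system is non-singular at $\lambda^0$, because $JD_a$ is similar to $D_a^{1/2}JD_a^{1/2}$, and likewise for $JD_b$.

*A parameter that gives rank $k-1$.* Write $\mathbf e=\mathbf h+\tau D_a^{-1}\mathbf e$ with $\mathbf h\in\mathcal H$. Since the $a_i$ are distinct, $\mathbf h\ne0$. Choose a basis $\mathbf u_1,\dots,\mathbf u_{k-1}$ of $\mathcal H$ whose sum is $\mathbf h$. Define
$$A\mathbf u_j=B\mathbf u_j=j\mathbf u_j,\qquad AD_a^{-1}\mathbf e=BD_b^{-1}\mathbf e=0,\qquad \mathbf c=0,\qquad\mathbf d=\mathbf h.$$
Then $AD_a^{-1}$ and $BD_b^{-1}$ belong to $\mathcal L$, and (15) is non-singular. Writing $W=\sum_{j,l}w_{jl}\mathbf u_j\mathbf u_l^T$, we obtain $w_{jl}=j/(j+l)$ from (17). The Cauchy matrix $(1/(j+l))$ is non-singular, so $W$ has rank $k-1$.

Some minor of $W(\lambda)$ of order $k-1$ is therefore a non-zero rational function of $\lambda$. We can thus choose $\lambda$ arbitrarily close to $\lambda^0$ so that $W$ has rank $k-1$. For such a parameter, $\Pi(\lambda)$ is close to $\Pi^0$, and all off-diagonal entries of $L_1$ and $L_2$ are negative.

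*Uniqueness.* Let $(z_{il})$ be a correlated equilibrium. By (16),
$$0=\sum_{i,l}z_{il}(L_1U+VL_2^T)_{il}
=\sum_{i\ne i'}|(L_1)_{ii'}|\sum_lz_{il}(U_{il}-U_{i'l})+\sum_{l\ne l'}|(L_2)_{ll'}|\sum_iz_{il}(V_{il}-V_{il'}).$$
Every inner sum on the right is non-negative, so each is zero. Thus $U$ maps every row of $z$, viewed as a vector, to a multiple of $\mathbf e$. By (16), that row lies in the kernel of $W$, which is spanned by $\mathbf e$. Similarly, every column of $z$ lies in the kernel of $W^T$. Hence $z$ is uniform. Conversely, the uniform distribution is an equilibrium because $U\mathbf e=0$ and $\mathbf e^TV=0$. ■

*Proof of Theorem 6.1* Fix $\Pi$ and $P$ as in Lemmas 6.2 and 6.3.

*Step 1: the follower.* Choose $\alpha$ so that $q(X)=\alpha-X-P(X)$ is positive on $[8,9+\delta]$. By Lemma 6.2(i), $q'<0$. Define the follower's marginal cost by
$$c'(q(X))=P(X)-q(X).$$
Then $c''=(2P'+1)/(-1-P')$ is positive and continuous. Extend $c'$ affinely to a continuously differentiable increasing function on $[0,\infty)$.

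Under the demand $\alpha-q$, the follower's first-order condition shows that its best reply to $X\in[8,9+\delta]$ is $q(X)$. The resulting residual price is defined for every real $X$, is decreasing and 1-Lipschitz, and extends $P$. We denote it by $P$ as well. Under an additive shock $t$, the residual price is $P(X-t)$.

*Step 2: the leaders.* Let $C_1$ be the piecewise affine interpolant of $k^{-1}\sum_lxP(x+b_l)$ at the points $a_i$. Let $C_2$ be the piecewise affine interpolant of $k^{-1}\sum_iyP(a_i+y)$ at the points $b_l$. Both are convex by Lemma 6.2. Extend them to $\mathbb R$ with slope $-\Lambda$ on the left and slope $\Lambda$ on the right, where $\Lambda=9+\max_{[0,10]}|P|$. The extensions are convex.

In the market without a shock, we eliminate strictly dominated supplies in four rounds.

1. Supplies above $a_k$ or $b_k$ are dominated by these endpoints, because marginal revenue is at most $P(0)<\Lambda$.
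2. Supplies below $a_1$ or $b_1$ are then dominated by these endpoints, because marginal revenue exceeds $-\Lambda$.
3. By Lemma 6.2(ii), any $x_1\in(a_i,a_{i+1})$ is then dominated by the lottery on $\{a_i,a_{i+1}\}$ with mean $x_1$.
4. By Lemma 6.2(iii), the same argument removes every $x_2\in(b_l,b_{l+1})$.

In each round, (2) shows that the eliminated set has probability zero; in the last two rounds, use the lottery weights as test functions. The remaining game is (14). By Lemma 6.3, the only correlated equilibrium is the uniform distribution $\mu^*$ on the grid.

*Step 3: smooth costs and the shock.* Mollify $C_1$ and $C_2$ with a non-negative kernel supported in $[-1/n,1/n]$, and introduce the shock $\epsilon/n$. The new costs are smooth and convex. They satisfy $C_1'\le C_2'$, because $C_2'$ reaches $\Lambda$ before $C_1'$ leaves $-\Lambda$. As $n\to\infty$, the profits converge uniformly on compact sets.

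For large $n$, supplies above 9 are strictly dominated, so all correlated equilibria are supported in $[0,9]^2$. Passing to the limit in (2) with continuous test functions shows that any sequence of these equilibria converges weakly to $\mu^*$. Fix disjoint open intervals around the $a_i$, and likewise around the $b_l$. For some large $n$, every correlated equilibrium must then give positive probability to each of the $k^2$ products of these intervals.

*Step 4: normalization.* Add one large constant to $\alpha$ and to all three marginal costs. Profits are unchanged, and the costs become nondecreasing. Then multiply quantities and prices by $n$, replacing each cost function $C$ by $n^2C(\cdot/n)$. The demand now has the form $\alpha-q+t$ with shock $\epsilon$, and the equilibria are merely rescaled. Assumption 2.1 holds, since demand is affine and is negative for large $q$. ■

Theorems 3.3 and 4.2 give sufficient conditions on costs; we do not claim that they are necessary. In particular, we do not know whether a uniform support bound holds for quadratic costs whose marginal cost curves cross, or whether $2^{M-1}$ is optimal for $M\ge3$. It also remains open whether three or more leaders with arbitrary constant marginal costs always have a Nash equilibrium, with independent randomization, whose support is bounded in terms of $M$ alone.
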